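\documentclass[12pt]{article}
\usepackage{amsmath}

\begin{document}

\title{A Short Proof of the Ryabko--Astola Bounds for Sources with Large and Infinite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An i.i.d.\ source with unknown statistics emits letters, and each
letter has to be predicted from the earlier ones. Ryabko and Astola
placed the letters at the leaves of a tree and used the Laplace rule
at every vertex. They bounded the redundancy by a sum over the
vertices, and showed that it tends to 0 on an infinite alphabet if
the tree is that of a prefix code with finite average length. We
obtain both results in a few lines from a product identity which
holds for every word. The proof also sharpens their bound and
corrects a misplaced factor in its statement.
\end{abstract}

\section{Introduction}

The classical rule for predicting the next letter of a random
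sequence is Laplace's. If a letter $a$ of a finite alphabet $A$ has
appeared $\nu^t(a)$ times among $x_1,\ldots,x_t$, the rule gives it
the probability $(\nu^t(a)+1)/(t+|A|)$. Any such rule is also an
adaptive code, and the mean Kullback--Leibler divergence between the
true and the predicted distributions is the redundancy of that code.

For an i.i.d.\ source the Laplace rule has redundancy at most
$(|A|-1)\log e/(t+1)$, see \cite{Ry,RT}, and even at most
$\log(1+(|A|-1)/(t+1))$, see \cite{Ca,MG}. These bounds are weak for
a large alphabet, and for an infinite one the rule is undefined.
Ryabko and Astola \cite{RA} therefore predict a letter in stages,
along a path in a tree. Their Theorem~1 bounds the redundancy for an
arbitrary tree. Their Theorem~3 concludes that the redundancy tends
to 0 for the tree of a prefix code with finite average length.
(All our comparisons refer to \cite{RA}; we have not seen the full
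text of the later journal paper \cite{RAG}.) For cumulative
redundancy under related schemes, see \cite{BE} on tree
decompositions of an alphabet and \cite{BGG} on infinite alphabets.

The proof in \cite{RA} bounds the divergence of the Laplace rule by
the $\chi^2$ distance and evaluates two binomial sums. It then splits
the redundancy by the chain rule and removes the random sample sizes
one level at a time. The infinite case is treated by dividing the
alphabet into a finite part and a tail. One may shorten this by
quoting \cite{Ca,MG} at each vertex, but one still needs the chain
rule, the conditioning on the letters which reach a vertex, and an
inverse moment of their number.

Here we need none of these steps, and we do not use the bound for the
Laplace rule, which comes out as a special case. We predict each
letter of a word from all the others and compare the prediction with
the frequency of that letter in the whole word. The two numbers are
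products along the same path, with the same numerators. After
cancellation, a vertex with $\sigma$ sons which is visited $N$ times
contributes exactly
\[
 \Bigl(1+\frac{\sigma-1}{N}\Bigr)^{N}\le\min\{e^{\sigma-1},\sigma^N\}.
\]
This gives the bound for an arbitrary tree, and dominated convergence
gives the limit.

The leave-one-out comparison (the Lemma in the Appendix) is a known
device. Forster and Warmuth \cite{FW} used leave-one-out losses to
bound expected losses, and Mourtada and Ga\"\i ffas \cite{MG} derive
the bound for the Laplace rule by comparison with the maximum
likelihood estimate of the enlarged sample. Fogel and Feder \cite{FF}
study the same quantity for individual words under the name of
leave-one-out regret. Our contribution is its exact evaluation
(\ref{id}) for the tree predictor, and the resulting proof.

\section{Definitions and Preliminaries}

Let $A$ be a finite or countable alphabet with at least two letters,
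and let $x_1,x_2,\ldots$ be independent letters with common
distribution $p$. We write $\log$ for $\log_2$ and $\ln$ for the
natural logarithm.

A {\it predictor} $\gamma$ assigns to each word $x_1\cdots x_t$,
$t\ge0$, positive numbers $p^*_\gamma(a|x_1\cdots x_t)$, $a\in A$,
whose sum is at most 1. Its {\it average redundancy} at time $t$ is
\begin{equation}\label{red}
 r^t(p\|\gamma)
 =E\sum_{a\in A}p(a)\log\frac{p(a)}{p^*_\gamma(a|x_1\cdots x_t)}
 =E\log\frac{p(x_{t+1})}{p^*_\gamma(x_{t+1}|x_1\cdots x_t)} .
\end{equation}
If $u$ is the last ratio, then $\ln u\ge1-1/u$ and $E(1/u)\le1$. Thus
the negative part of $\log u$ is integrable, and (\ref{red}) is well
defined, with a value in $[0,\infty]$.

\section{The tree scheme}

We recall the predictor of \cite{RA}. Let $\Upsilon$ be a rooted
tree, finite or infinite, whose leaves are the letters of $A$ and in
which every vertex $\lambda$ has a finite number $\sigma(\lambda)$ of
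sons. Let $\Lambda$ be the set of its internal vertices. For any
vertex $\lambda$, let $A_\lambda$ be the set of letters in the
subtree rooted at $\lambda$, and let $\nu^t(A_\lambda)$ be the number
of $i\le t$ with $x_i\in A_\lambda$. If
$\lambda_0,\lambda_1,\ldots,\lambda_d$ is the path from the root to
the letter $a$, the predictor $L_\Upsilon$ is given by
\begin{equation}\label{tree}
 p^*_{L_\Upsilon}(a|x_1\cdots x_t)=\prod_{j=0}^{d-1}
 \frac{\nu^t(A_{\lambda_{j+1}})+1}{\nu^t(A_{\lambda_j})+\sigma(\lambda_j)} .
\end{equation}
This is the probability that a descent from the root, choosing each
son by the Laplace rule, ends at $a$. Hence these numbers sum to at
most~1. (In an infinite tree the descent need not end.)

\medskip
\textbf{Theorem 1.} For every such tree, every i.i.d.\ source $p$ and
every $t\ge0$,
\begin{equation}\label{main}
 r^t(p\|L_\Upsilon)\le\log e\sum_{\lambda\in\Lambda}
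 \min\Bigl\{\frac{\sigma(\lambda)-1}{t+1},\;
 p(A_\lambda)\ln\sigma(\lambda)\Bigr\}.
\end{equation}

All proofs are collected in the Appendix.

\medskip
\textbf{Comment.} Since $\ln\sigma\le\sigma-1$, the theorem implies
\begin{equation}\label{ra}
 r^t(p\|L_\Upsilon)\le\log e\sum_{\lambda\in\Lambda}
 (\sigma(\lambda)-1)\min\Bigl\{\frac1{t+1},\;p(A_\lambda)\Bigr\},
\end{equation}
which is the inequality reached at the end of the proof of Theorem~1
in \cite{RA}. In the statement printed there the factor is misplaced,
and the summand reads
$\min\{(\sigma(\lambda)-1)/(t+1),\,p(A_\lambda)\}$. For binary trees
this form also follows from (\ref{main}), but in general it is false,
for every $t$. Indeed, take a root whose sons are $2t+3$ leaves, and
let $p$ be concentrated on one letter. That letter is predicted with
probability $(t+1)/(3t+3)$, so the redundancy is $\log3$, whereas the
printed bound is $\log e$.

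The coefficient $\ln\sigma(\lambda)$ in (\ref{main}) cannot be
replaced by a smaller function of $\sigma(\lambda)$: if $t=0$ and $p$
is concentrated on one letter, then (\ref{main}) is an equality for
every tree.

\medskip
\textbf{Corollary.} For a tree of depth one, (\ref{main}) gives the
classical bound $(|A|-1)\log e/(t+1)$ for the Laplace rule.

\section{Unknown and infinite alphabets}

Suppose first that $A$ is finite and that we do not know which
letters have positive probability. For this case \cite{RA} proposes a
predictor $\eta$, related to the escape methods of \cite{WB}, which
applies (\ref{tree}) to a tree depending on $x_1\cdots x_t$. The
letters already seen are sons of the root. The unseen letters are the
sons of one further son of the root. We omit this escape vertex when
no unseen letter remains, so that the predicted probabilities sum
to~1.

\medskip
\textbf{Theorem 2.} If $A$ is finite and exactly $s$ letters have
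positive probability, then
\[
 \limsup_{t\to\infty}\;t\,r^t(p\|\eta)\le\min\{s,|A|-1\}\,\log e .
\]

\textbf{Comment.} Theorem~2 of \cite{RA} has no factor $\log e$ and
must be read in natural units, since for $s=1$ and $t\ge1$ the
redundancy is exactly $\log((t+2)/(t+1))$. We include this result
because it follows from the same Lemma. Theorems 1 and 3 do not
depend on it.

\medskip
Now let $A$ be infinite, and let $c$ be a prefix code for $A$ over a
finite code alphabet. The prefixes of the codewords form a tree
$\Gamma$, in which the letter $a$ is a leaf at depth $|c(a)|$.

\medskip
\textbf{Theorem 3.} If $\sum_{a\in A}p(a)\,|c(a)|<\infty$, then
\[
 \lim_{t\to\infty}r^t(p\|L_\Gamma)=0 .
\]

\textbf{Comment.} If $p$ has finite support, only finitely many
summands in (\ref{main}) are nonzero, so
$r^t(p\|L_\Gamma)=O(1/t)$ for every prefix code.

\section{Appendix}

Put $n=t+1$, and let $N(a)$ be the number of occurrences of $a$ in
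the whole word $x_1\cdots x_n$. For a predictor $\gamma$, let
\[
 q_i=p^*_\gamma(x_i\,|\,x_1\cdots x_{i-1}x_{i+1}\cdots x_n)
\]
be the probability it gives to $x_i$ after reading the other $t$
letters.

\medskip
\textbf{Lemma.} For every predictor $\gamma$,
\[
 n\,r^t(p\|\gamma)\le E\log\prod_{i=1}^n\frac{N(x_i)/n}{q_i}.
\]

{\it Proof of the Lemma.} Moving $x_i$ to the end of the word does
not change the distribution of the word, so
$r^t(p\|\gamma)=E\log(p(x_i)/q_i)$ for each $i$. Sum over $i$ and use
$\prod_i p(x_i)\le\prod_i(N(x_i)/n)$. The last inequality holds
because the $n$ numbers $n\,p(x_i)/N(x_i)$ have arithmetic mean
$\sum_{a:\,N(a)>0}p(a)\le1$, and hence product at most~1.

\medskip
{\it Proof of Theorem 1.} Let $N_\lambda$ be the number of $i\le n$
with $x_i\in A_\lambda$. Fix $i$, and let
$\lambda_0,\ldots,\lambda_d$ be the path from the root to $x_i$, so
that $N_{\lambda_0}=n$ and $N_{\lambda_d}=N(x_i)$. Deleting $x_i$
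lowers each count on this path by one. Therefore, by telescoping and
by (\ref{tree}),
\[
 \frac{N(x_i)}{n}=\prod_{j=0}^{d-1}\frac{N_{\lambda_{j+1}}}{N_{\lambda_j}},
 \qquad
 q_i=\prod_{j=0}^{d-1}
 \frac{N_{\lambda_{j+1}}}{N_{\lambda_j}+\sigma(\lambda_j)-1}.
\]
Divide the first equality by the second and multiply over $i$. A
vertex $\lambda$ lies on exactly $N_\lambda$ of the $n$ paths, so
\begin{equation}\label{id}
 \prod_{i=1}^n\frac{N(x_i)/n}{q_i}
 =\prod_{\lambda\in\Lambda}F_\lambda,\qquad
 F_\lambda=\Bigl(1+\frac{\sigma(\lambda)-1}{N_\lambda}\Bigr)^{N_\lambda},
\end{equation}
where $F_\lambda=1$ if $N_\lambda=0$. Since
$1\le F_\lambda\le\min\{e^{\sigma(\lambda)-1},\sigma(\lambda)^{N_\lambda}\}$
and $EN_\lambda=n\,p(A_\lambda)$, the Lemma gives
\[
 n\,r^t(p\|L_\Upsilon)\le\sum_{\lambda\in\Lambda}E\log F_\lambda
 \le\log e\sum_{\lambda\in\Lambda}
 \min\{\sigma(\lambda)-1,\;n\,p(A_\lambda)\ln\sigma(\lambda)\}.
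\]
(The sum and the expectation commute because the terms are
nonnegative.) Division by $n$ yields (\ref{main}).

\medskip
{\it Proof of Theorem 2.} Let $k=\min\{s,|A|-1\}$. With probability
one, the root of every tree used by $\eta$ has at most $k+1$ sons.
Hence $q_i\ge N(x_i)/(n+k)$ if $N(x_i)\ge2$, and
$q_i\ge1/((n+k)|A|)$ if $N(x_i)=1$. If $U$ letters occur exactly
once, the product in the Lemma is thus at most
$(1+k/n)^n|A|^U\le e^k|A|^U$. So
$n\,r^t(p\|\eta)\le k\log e+EU\log|A|$, and the finite sum
$EU=\sum_a n\,p(a)(1-p(a))^{n-1}$ tends to~0.

\medskip
{\it Proof of Theorem 3.} Let the code alphabet have $m$ symbols. The
summand of $\lambda$ in (\ref{main}) tends to 0 as $t\to\infty$, and
it lies between 0 and $p(A_\lambda)\ln m$. A letter $a$ belongs to
$A_\lambda$ for exactly $|c(a)|$ internal vertices $\lambda$, so
\[
 \sum_{\lambda\in\Lambda}p(A_\lambda)=\sum_{a\in A}p(a)\,|c(a)|<\infty .
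\]
By dominated convergence, the right side of (\ref{main}) tends to~0.

\end{document}
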